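# Short proof of the conditioning separation for instantaneous quantum polynomial-time Born machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instantaneous quantum polynomial-time (IQP) Born machine can receive a condition through its diagonal layer or through its input state. Balló-Gimbernat *et al.* proved that, on a given number of qubits, classically tractable condition-dependent inputs generate families of distributions that no fixed input generates. We give a simpler proof of their full result. The essential step is to show that a state supported on three particular strings cannot have a uniform $X$-basis distribution. The original proof evaluates three Pauli moments and analyzes the relative phases of the amplitudes. We replace this analysis by the addition of two fractions.

## I. Introduction

Instantaneous quantum polynomial-time (IQP) circuits are believed to be hard to sample classically [1], but the generative models built from them can be trained without quantum hardware [2]. Without ancillas, these models are not universal. Recio-Armengol *et al.* showed this by identifying two-qubit IQP circuits with independent classical bit flips and then excluding a target for the classical model [2, App. C]. Kurkin *et al.* excluded every two-bit distribution with exactly three outcomes [3]. Three-string outputs also enter the comparison of ordinary and fractional IQP circuits by Bakó *et al.* [4].

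Balló-Gimbernat *et al.* turned the three-string obstruction into a separation between two kinds of conditional model [5, Proposition 1]. They pair a deterministic distribution, which forces the $X$-basis distribution to be uniform, with a three-string distribution, which forbids this. To prove the latter claim, they convert uniformity into the vanishing of Pauli-$X$ moments, compute three of these moments, fix a global phase, and derive a contradiction from the remaining phases.

In this work, we prove the same separation from a single identity (Sec. II B and Appendix A). The target family, the conservation argument, and the choice of inputs are those of Ref. [5]. What changes is the proof of the obstruction, which now uses only that the conjugate of a complex number of modulus one is its inverse. This device is classical: the fact that a nonzero sum of two such numbers determines the pair is a standard tool for complex Hadamard matrices [6]. The proof below is self-contained and relies on none of the cited results.

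## II. Conditioning an IQP Born machine

We use the definitions of Ref. [5]. An IQP unitary on $n$ qubits is $U_{\boldsymbol\theta}=H^{\otimes n}D(\boldsymbol\theta)H^{\otimes n}$, where

$$
D(\boldsymbol\theta)|z\rangle=e^{if_{\boldsymbol\theta}(z)}|z\rangle,
\qquad
f_{\boldsymbol\theta}(z)=\sum_{g\in\mathcal G}\theta_g(-1)^{g\cdot z},
\tag{1}
$$

the parameters $\theta_g$ are real, and $\mathcal G\subseteq\{0,1\}^n$ has polynomial size. On input $|\phi\rangle$, the machine returns $x\in\{0,1\}^n$ with probability $|\langle x|U_{\boldsymbol\theta}|\phi\rangle|^2$.

There are two ways to generate a family $\{p(\cdot\mid c)\}$ indexed by a condition $c$. *Diagonal conditioning* keeps $|\phi\rangle$ fixed and lets the diagonal layer depend arbitrarily on $c$. *Input conditioning* keeps $U_{\boldsymbol\theta}$ fixed and uses inputs $|\phi(c)\rangle$.

### A. Classical access to the reference state

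The *reference state* of an input $|\phi\rangle$ is $|\psi\rangle=H^{\otimes n}|\phi\rangle$, with amplitudes $\psi(z)$. It has an *efficient sampling-and-ratio interface* if two tasks take polynomial time classically. The first is to draw $z$ exactly from the *reference distribution* $|\psi(z)|^2$. The second is to evaluate $\psi(z\oplus a)/\psi(z)$ for a drawn $z$ and any $a\in\{0,1\}^n$. These are the operations needed by the training method of Ref. [5].

### B. Families beyond a fixed input

The *$X$-basis distribution* of a state $|\omega\rangle$ is $|\langle z|H^{\otimes n}|\omega\rangle|^2$. A distribution $r$ is *compatible* with $p$ if there is a pure state whose $X$-basis distribution is $r$ and whose computational-basis distribution is $p$.

**Proposition 1** (Balló-Gimbernat *et al.* [5]). *Let all machines act on $n$ qubits, with no ancillas.*

*(i) If a diagonally conditioned machine with a fixed pure input generates a family $\{p(\cdot\mid c)\}$ exactly, then its reference distribution is compatible with each $p(\cdot\mid c)$.*

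*(ii) Let $n\ge2$ and let $U_{\boldsymbol\theta}$ be any IQP unitary. There is a family for which no single $X$-basis distribution is compatible with all members, so that by (i) it is out of reach of every fixed input. Nevertheless, $U_{\boldsymbol\theta}$ generates this family exactly from condition-dependent inputs whose reference states have an efficient sampling-and-ratio interface.*

The proof is in Appendix A 1. Its key observation is that if $A\neq0$ and both $A+w$ and $A-w$ have modulus one, then $A$ determines $w^2$. For a state with three nonzero amplitudes $A,B,C$ and a uniform $X$-basis distribution, this applies to both $w=B+C$ and $w=B-C$, whose squares differ.

### C. Targets with a parity-isolated string

The same observation settles a larger class of targets, which Proposition 1 does not need. Write $\hat b(x)=2^{-n}\sum_z b(z)(-1)^{x\cdot z}$.

**Proposition 2.** *Suppose that $0<p(0^n)<1$ and that, for some $h\in\{0,1\}^n$, every other string $x$ in the support of $p$ has $h\cdot x$ odd. Then the uniform distribution is compatible with $p$ if and only if some $b:\{0,1\}^n\to\{\pm1\}$ satisfies*

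$$
p(x)=\bigl(1-p(0^n)\bigr)\,\hat b(x)^2\qquad\text{for all }x\neq0^n.
\tag{2}
$$

Appendix A 2 gives the proof. For given $n$ and $p(0^n)$, only finitely many distributions satisfy Eq. (2). Any other target in this class, paired with a deterministic distribution, is therefore beyond diagonal conditioning.

## III. Discussion

Part (i) of Proposition 1 and the construction of the inputs are direct verifications, here as in Ref. [5]. The substance of the result is the three-string obstruction. Our proof of it is the identity in Eq. (A3) followed by a comparison of two denominators. It needs no passage from a distribution to its moments, no evaluation of Pauli operators, no choice of global phase, and no separation into real and imaginary parts. The only preparation is the amplitude formula in Eq. (A1), which also treats the deterministic target and supplies the sampling-and-ratio interface.

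The identity also explains the obstruction geometrically. The points $A\pm(B+C)$ and $A\pm(B-C)$ would be the ends of two different chords of the unit circle with the same midpoint $A\ne0$. Euclid showed that chords off the center cannot bisect each other [7]. The algebraic proof also covers the case in which a chord shrinks to a point.

The original argument is already elementary, so the saving is modest in absolute terms. Our comparison is with Ref. [5], the only earlier proof of the full proposition known to us. We have not compared our argument line by line with the three-string derivations of Refs. [3, 4], and we claim no novelty for the obstruction itself.

## IV. Conclusions and outlook

The separation between input and diagonal conditioning follows from the conservation of the $X$-basis distribution and one identity on the unit circle. The same identity characterizes compatibility with the uniform distribution for targets with a parity-isolated string. It does not address the question, raised in Ref. [5], of testing compatibility efficiently for general pairs of distributions.

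## Appendix A: Proofs of Propositions 1 and 2

### 1. Proof of Proposition 1

*Part (i).* We have $H^{\otimes n}U_{\boldsymbol\theta}|\phi\rangle=D(\boldsymbol\theta)|\psi\rangle$, and $D(\boldsymbol\theta)$ changes only phases. The output state at condition $c$ thus has $X$-basis distribution $|\psi(z)|^2$. By assumption, its computational-basis distribution is $p(\cdot\mid c)$, so the two are compatible. ∎

*Part (ii).* For complex numbers $A,B,C$, write

$$
|A,B,C\rangle=\bigl(A|00\rangle+B|10\rangle+C|01\rangle\bigr)\otimes|0\rangle^{\otimes(n-2)}.
$$

The $X$-basis amplitudes of this vector are

$$
\langle z|H^{\otimes n}|A,B,C\rangle=2^{-n/2}\bigl[A+(-1)^{z_1}B+(-1)^{z_2}C\bigr].
\tag{A1}
$$

For $c\in\{0,1\}$, let $p(\cdot\mid c)$ be the computational-basis distribution of

$$
|\omega_c\rangle=\frac{|1,c,c\rangle}{\sqrt{1+2c}}.
\tag{A2}
$$

*The members share no compatible distribution.* A state with distribution $p(\cdot\mid0)$ is $|A,0,0\rangle$ with $|A|=1$, so its $X$-basis distribution is uniform. A state with distribution $p(\cdot\mid1)$ is $|A,B,C\rangle$ with $ABC\neq0$. Suppose that its $X$-basis distribution is also uniform. By Eq. (A1), all four numbers $A\pm B\pm C$ then have modulus one, so their conjugates are their inverses. For both $w=B+C$ and $w=B-C$, conjugating $2A=(A+w)+(A-w)$ gives

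$$
2\bar A=\frac1{A+w}+\frac1{A-w}=\frac{2A}{A^2-w^2}.
\tag{A3}
$$

Since $A\neq0$, the last denominator is the same for both values of $w$. Hence $(B+C)^2=(B-C)^2$, that is, $BC=0$, a contradiction.

*Condition-dependent inputs generate both members.* The input $|\phi(c)\rangle=U_{\boldsymbol\theta}^\dagger|\omega_c\rangle$ has output state $|\omega_c\rangle$. Its reference state is $D(\boldsymbol\theta)^\dagger H^{\otimes n}|\omega_c\rangle$, so Eq. (A1) gives

$$
\psi_c(z)=e^{-if_{\boldsymbol\theta}(z)}\,\frac{1+c(-1)^{z_1}+c(-1)^{z_2}}{\sqrt{2^n(1+2c)}}.
\tag{A4}
$$

The numerator is an odd integer and never vanishes. Each amplitude ratio is a quotient of two values of Eq. (A4), which takes polynomial time by Eq. (1). To sample at $c=0$, draw all bits uniformly. To sample at $c=1$, draw $z_1z_2=00,01,10,11$ with weights $9:1:1:1$ and draw the other bits uniformly and independently. ∎

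### 2. Proof of Proposition 2

*Necessity.* Let $\sum_x\omega_x|x\rangle$ have computational-basis distribution $p$ and a uniform $X$-basis distribution. Put $A=\omega_{0^n}\neq0$ and $w(z)=\sum_{x\neq0^n}\omega_x(-1)^{x\cdot z}$, so that $|A+w(z)|=1$ for every $z$. The parity assumption gives $w(z\oplus h)=-w(z)$, and hence also $|A-w(z)|=1$. By Eq. (A3), $w(z)^2$ does not depend on $z$. Thus $w=\lambda b$ for a constant $\lambda$ and a function $b$ with values $\pm1$. Comparing Fourier coefficients gives $\omega_x=\lambda\hat b(x)$ for $x\ne0^n$, and Parseval's identity gives $|\lambda|^2=1-p(0^n)$. This is Eq. (2).

*Sufficiency.* Summing Eq. (2) over $x\neq0^n$ and using $\sum_x\hat b(x)^2=1$ shows that $\hat b(0^n)=0$. The state

$$
\sqrt{p(0^n)}\,|0^n\rangle+i\sqrt{1-p(0^n)}\,\sum_x\hat b(x)|x\rangle
$$

therefore has computational-basis distribution $p$. Its $X$-basis amplitudes are $2^{-n/2}\bigl[\sqrt{p(0^n)}+i\sqrt{1-p(0^n)}\,b(z)\bigr]$, all of modulus $2^{-n/2}$. ∎
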